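# Online Optimization in Networks with a Polylogarithmic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns $n$ networked agents who pay node costs, temporal costs for moving, and spatial costs on the edges, over $T$ steps. Without a growth condition such as strong convexity, the known competitive ratios are at least linear in $n$. We show that the price of the network is only polylogarithmic in $nT$ when the temporal cost is the distance moved. This holds on every graph in three settings: any finite action space with arbitrary node costs, vector actions with convex node costs, and scalar actions with arbitrary convex spatial costs. In the first two, the spatial costs penalize the distance between neighbors. We then add an untrusted machine learning (ML) policy and obtain $(1+\varepsilon)$-consistency at a further factor $2^{O(1/\varepsilon)}$ in robustness. For strongly convex node costs and smooth spatial costs the policy can be decentralized, and the condition number then affects only the communication radius. Finally, we prove that a nearly logarithmic ratio and the exponential dependence on $1/\varepsilon$ are unavoidable, and that arbitrary convex spatial costs force a ratio $\Omega(\sqrt n)$ for planar actions.

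## 1 Introduction

This paper asks how much harder online optimization becomes when many agents are coupled through a network. At each step every agent picks an action. It pays a node cost for that action, a temporal cost for changing it, and spatial costs that it shares with its neighbors. Examples include provisioning servers across data centers and placing services that communicate with each other.

Lin et al. [2] and Bhuyan et al. [3] gave decentralized algorithms whose competitive ratios need not grow with the number of agents. Li, Yang, Wierman and Ren [1] showed how such an expert policy can safeguard an ML policy. All three works assume strongly convex node costs and smooth interactions. This excludes discrete actions, hard constraints between neighbors, and the linear switching cost of the standard data center model [10].

Outside these assumptions, the missing ingredient is an expert policy that scales. One can treat the whole network as a single agent, but the ratio is then polynomial in $n$. For general convex functions of $n$ variables, a ratio linear in $n$ is necessary in every norm [6]. An improvement must therefore use the network structure.

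**Contributions.** We show that this structure gives an exponential improvement in $n$ at every polynomial horizon. In the table, $\tilde O$ hides a fixed power of $\log(nT\log K)$ or $\log(nmT)$. The last column gives the best earlier bound that we know.

| Actions | Node costs | Spatial costs | This paper | Earlier |
|---|---|---|---|---|
| any $K$-point metric | arbitrary | $c\,d(x^u,x^v)$ | $\tilde O(\log^2K)$ | $O(n^2\log^2K)$ [7] |
| $\mathbb R^m$, any norm | convex | $c\lVert x^u-x^v\rVert^q$, $1\le q\le2$ | $\tilde O(m^2)$ | $nm+1$ [4] |
| $\mathbb R$ | convex | any convex function | $O(\log^9(nT))$ | $n+1$ [4] |

The bounds have no additive term. They do not depend on the graph, its degrees, or the strength of the couplings. For comparison, the optimal ratios for a *single* agent are $\Theta(\log^2K)$ on worst-case metrics [7, 8] and $\Theta(m)$ in $\mathbb R^m$ [4, 6].

All three bounds come from one result about martingales (Theorem 4.1). It says that the conditional means of $n$ hidden trajectories can be followed with little movement while remaining accurate for every *pair* of agents at once.

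In summary, we first give scalable expert policies that need no curvature or smoothness. Second, we derive learning-augmented and decentralized versions. Third, we prove lower bounds that show the limits of these results. The policies are obtained through a minimax argument, and we make no claim about their running time.

## 2 Problem Formulation

The network is a graph $(\mathcal V,\mathcal E)$ with $n\ge2$ agents. Actions lie in a metric space $(\mathcal M,d)$. The initial actions $x_0^v$ and the horizon $T$ are given. At step $t$ the agents learn

$$g_t(x)=\sum_{v\in\mathcal V}f_t^v(x^v)+\sum_{(u,v)\in\mathcal E}s_t^{uv}(x^u,x^v)$$

and then choose $x_t$. The total cost is

$$\mathrm{cost}(x_{1:T})=\sum_{t=1}^T\Big(g_t(x_t)+\sum_{v}d(x_t^v,x_{t-1}^v)\Big).$$

Each **node cost** $f_t^v$ and **spatial cost** $s_t^{uv}$ is lower semicontinuous with values in $[0,\infty]$, and each $g_t$ is finite somewhere. Spatial costs may vanish, so time-varying graphs are included. We consider three settings.

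- **(M) Metric actions.** $\mathcal M$ has $K\ge2$ points, node costs are arbitrary, and $s_t^{uv}=c_t^{uv}\,d(x^u,x^v)$.
- **(V) Vector actions.** $\mathcal M$ is $\mathbb R^m$ with any norm, node costs are convex, and $s_t^{uv}=c_t^{uv}\|x^u-x^v\|^q$ with $q\in[1,2]$.
- **(S) Scalar actions.** $\mathcal M=\mathbb R$, and node and spatial costs are arbitrary convex functions.

Here $c_t^{uv}\in[0,\infty]$ and $\infty\cdot0=0$. We write $\log$ for the base-2 logarithm. Constants in $O(\cdot)$ are absolute.

### 2.1 Performance Metrics

Let $\mathrm{OPT}$ be the least cost in hindsight. A policy is **$C$-competitive** if its cost is at most $C\cdot\mathrm{OPT}$ on every instance. For a randomized policy we use the expected cost on an instance fixed in advance.

An ML policy may also suggest actions $\tilde x_t$ at step $t$. A policy is **$(1+\varepsilon)$-consistent** if its cost is always at most $(1+\varepsilon)\,\mathrm{cost}(\tilde x_{1:T})$. It is **$C$-robust** if it is $C$-competitive whatever the suggestions are.

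### 2.2 Application Examples

**Server provisioning.** Let $x^v$ be the capacity of data center $v$. The environmental equity penalty $(e_t^ux^u-e_t^vx^v)^2$ of [1] fits setting (S), as do hard constraints on two capacities. Unequal switching prices are absorbed by rescaling each $x^v$.

**Service placement.** Let $x^v$ be the site hosting service $v$, and let $c_t^{uv}$ be the traffic between two services. Hosting, communication and migration costs give setting (M). This is an online version of metric labeling [11].

## 3 A First Attempt: Following the Posterior

### 3.1 Information Availability

A policy has **radius $r$** if $x_t^v$ depends only on the graph and on the initial actions, cost functions and ML actions within $r$ hops of $v$ up to step $t$. The radius is unrestricted except in Theorem 5.3. Global information is needed in general, because hard constraints along a path can tie its two ends together.

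As in [2, 3], the current spatial costs are seen before acting. The one-step delay of [1] is not possible with hard constraints.

### 3.2 Algorithm Design

By a minimax argument, it suffices to handle a random instance with a known distribution.

**Lemma 3.1.** Fix a setting together with $n$, $T$, and $K$ or $m$. Suppose that for every distribution on finitely many instances with $\mathrm{OPT}\le1$, some policy has expected cost at most $C$ and keeps each $x_t^v$ within distance $1$ of $x_0^v$. Then an $8C$-competitive policy exists. Policies are randomized in (M) and deterministic in (V) and (S).

The proof is in Appendix A. Given such a distribution, let $X_t^v$ be the optimal offline actions, and let $\mathcal F_t$ be generated by $g_1,\dots,g_t$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. In the convex settings, the natural policy plays $\mathbb E_tX_t$.

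### 3.3 Performance Analysis

By Jensen's inequality, this policy's expected node and spatial costs are at most those of the optimum. Its movement can be large. If a single agent's $X_t$ is a fixed hidden bit, the posterior mean can be a random walk with steps $T^{-1/2}$, of total length $\Omega(\sqrt T)$.

One agent can avoid this by moving only when its error exceeds a tolerance. In a network, separate tolerances let two agents disagree even when their optimal actions surely coincide, which may cost $\infty$. Updating all agents together can instead lose a factor $n$.

## 4 LPT: Lazily Tracking the Posterior

### 4.1 Algorithm Design

Lazy Posterior Tracking (LPT) has three steps.

1. Describe the hidden optimal actions by real random variables. These are the actions themselves in (S), and indicators of the cells of a random hierarchical partition in (M) and (V).
2. Follow their conditional means with the tracker of Theorem 4.1.
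3. Round the tracked values to actions whose every node and spatial cost is comparable to its conditional expectation under the optimum.

Lemma 3.1 then removes the distribution.

### 4.2 Designing the Tracker

Consider a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, where $\mathcal F_0$ is trivial. The **spread** of a random variable $Z$ is

$$\|Z\|_t=\min_c\mathbb E_t|Z-c|,$$

with the minimum taken on each atom of $\mathcal F_t$. A **path** is a sequence of random variables $Z_0=0,Z_1,\dots,Z_T$, not necessarily adapted.

**Theorem 4.1 (Tracking).** Let $Y^1,\dots,Y^n$ be paths with $|Y_t^v|\le1$. Let $0<\gamma\le1/2$, let $N\ge\max\{16,n,T,\log(1/\gamma)\}$ be an integer, and put $L=\log N$. There is an adapted process $y$ with $y_0=0$ whose errors $e_t^v=y_t^v-\mathbb E_tY_t^v$ satisfy, for all $t,u,v$ and all real $a,b$,

$$|ae_t^u+be_t^v|\le\frac{\|aY_t^u+bY_t^v\|_t}{L}+\frac{|a|\,\|Y_t^u\|_t+|b|\,\|Y_t^v\|_t}{N}+\gamma(|a|+|b|),\tag{1}$$

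and whose movement satisfies

$$\mathbb E\sum_{t,v}|y_t^v-y_{t-1}^v|=O\big(L^8\log(1/\gamma)\big)\Big(n\gamma+\mathbb E\sum_{t,v}|Y_t^v-Y_{t-1}^v|\Big).\tag{2}$$

The proof is in Appendix B. We cluster the agents at every scale by the spread of their differences. Each cluster absorbs new information in a buffer proportional to its scale. Close agents share their large buffers, so their errors nearly agree.

The difficulty is that the clusters depend on the posterior and must themselves change slowly. We build them from trackers for an embedding of the agents, and then use them to build new trackers for the same embedding. The new trackers cost at most half as much as the old ones, plus a polylogarithmic term. Applying this to the cheapest trackers bounds their cost.

## 5 Performance Bounds for LPT

### 5.1 Competitiveness

**Theorem 5.1 (Main result).** On every graph there is

- in (M), a randomized $O\big(\log^2K\cdot\log^9(nT\log K)\big)$-competitive policy;
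- in (V), a deterministic $O\big(m^2\log^{11}(nmT)\big)$-competitive policy;
- in (S), a deterministic $O\big(\log^9(nT)\big)$-competitive policy.

The proof is in Appendix C. Below, $C^\star$ denotes the applicable bound.

### 5.2 Robustness and Consistency

LPT can serve as the expert in a rule that combines two policies. The exponential tradeoff for such rules is due to Christianson, Shen and Wierman [12]. Appendix D includes a short proof.

**Corollary 5.2.** In each setting and for each $\varepsilon\in(0,1]$, some policy is $(1+\varepsilon)$-consistent and $2^{O(1/\varepsilon)}C^\star$-robust. It is deterministic in (V) and (S).

Under any distribution of instances, its average cost is therefore within $1+\varepsilon$ of that of the ML policy. Under the assumptions of [1] on node and spatial costs, the policy can also be made local. Smoothness of the node costs is not needed.

**Theorem 5.3 (Decentralization).** Consider (S), or (V) with the Euclidean norm. Suppose that node costs are $\beta$-strongly convex, spatial costs are $\ell_S$-smooth, and degrees are at most $D_{\max}$. Put $\kappa=\ell_SD_{\max}/\beta$. For each $\varepsilon\in(0,1]$, some deterministic policy of radius $O\big((1+\kappa)\varepsilon^{-1}\log n\big)$ is $(1+\varepsilon)$-consistent and $2^{O(1/\varepsilon)}C^\star$-robust.

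Neither guarantee depends on $\kappa$. The proof is also in Appendix D.

### 5.3 Lower Bounds

**Theorem 5.4.** The following hold on suitable graphs, even for randomized policies.

(a) In each setting, with $T=n$, every policy has ratio $\Omega(\log n/\log\log n)$. In (S), the ratio is also $\Omega(\min\{n,\log T/\log\log T\})$.

(b) For actions in the Euclidean plane and arbitrary convex spatial costs, every policy has ratio $\Omega(\sqrt n)$, already on a path with $T=n$.

(c) In each setting, once $n\ge2^{1/(4\varepsilon)+2}$ and $T\ge1/(4\varepsilon)+2$, every $(1+\varepsilon)$-consistent policy has robustness at least $2^{1/(4\varepsilon)-3}$.

The proof is in Appendix E. For fixed $K$ or $m$ and $n\le T\le n^{O(1)}$, the optimal ratio is thus $(\log n)^{\Theta(1)}$. Part (a) also shows that $T$ cannot be removed from the bound for (S). Part (b) shows that one cannot have both the vector actions of (V) and the general spatial costs of (S).

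## 6 Related Work

**Smoothed online optimization.** Chasing convex functions has a ratio linear in the dimension [4, 5, 6]. Metrical task systems have worst-case randomized ratio $\Theta(\log^2K)$ [7, 8]. Dimension-free bounds are known under growth conditions [17, 18], and the networked results [1, 2, 3] are of this kind. They treat smooth temporal costs, so our results complement theirs.

The closest logarithmic bounds without growth conditions are [15, 16]. The first handles packing and covering constraints with a multiplicative violation. The second handles covering constraints with fixed precedence constraints. Our spatial costs change arbitrarily, and all constraints are met exactly.

**Learning-augmented algorithms.** Rules for combining advice with an expert under movement costs appear in [12, 13, 14], and for networks in [1]. Our contribution to this line is the expert's ratio and its decentralization.

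**Techniques.** The minimax reduction follows Yao [19]; Bubeck et al. [20] use it to reason about the posterior of the optimum. We also use the distance embeddings of Bourgain and Matoušek [21, 22], exponential shifts [23], random partitions [24, 25], correlated rounding [11, 26], and the median argument of Baker and Pixley [27]. The lower bounds adapt the recursion of [8] (see also [6]), the Hadamard example of [9], and the idea behind the exponential lower bound of [12].

## 7 Concluding Remarks

With metric temporal costs, coupling $n$ agents in the ways studied here costs only a polylogarithmic factor in $nT$. Three questions remain open. Can these ratios be attained in polynomial time? Can $T$ be removed from the bounds for (M) and (V)? Can $m^2$ be replaced by $m$? We have not optimized the exponents of the logarithms.

## A Proof of Lemma 3.1

A deterministic policy assigns to each input prefix a point in a product of closed unit balls. A randomized policy in (M) assigns to each prefix a law on action sequences, consistently under truncation. In both cases the policies form a convex set that is compact in the product topology. The cost on an instance is convex and lower semicontinuous on this set.

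Fix $k$ instances with $\mathrm{OPT}\le1$. Let $U\subseteq\mathbb R_+^k$ consist of the vectors that dominate the cost vector of some policy. This set is closed, convex and upward closed. It is nonempty by the hypothesis for the uniform distribution.

If $(C,\dots,C)\notin U$, separation gives a probability vector $p$ with $\inf_{z\in U}p\cdot z>C$. Since $U\subseteq\mathbb R^k_+$, this remains true after mixing a little of the uniform distribution into $p$. That contradicts the hypothesis for a distribution of full support. So some policy costs at most $C$ on all $k$ instances. By compactness, one policy does so on all instances with $\mathrm{OPT}\le1$.

Each setting is preserved by rescaling. Hence for each $j\in\mathbb Z$ some policy $\pi_j$ costs at most $C2^j$ whenever $\mathrm{OPT}\le2^j$. Padding with zero costs gives the same guarantee on prefixes.

Let $\mathrm{OPT}_t$ be the optimum of the first $t$ steps, which is nondecreasing in $t$. While it is zero, stay at $x_0$ at no cost. While $2^{j-1}<\mathrm{OPT}_t\le2^j$, follow $\pi_j$, simulated from the start. Route each change of policy through $x_0$. Then phase $j$ costs at most $2C2^j$, and the total is at most $8C\cdot\mathrm{OPT}$. ∎

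## B Proof of Theorem 4.1

The spread is a seminorm on each atom of $\mathcal F_t$, and $\mathbb E_{t-1}\|Z\|_t\le\|Z\|_{t-1}$. For a path $Z$ put

$$\mathrm{len}(Z)=\mathbb E\sum_t\|Z_t-Z_{t-1}\|_t .$$

Then $\mathbb E\|Z_t\|_t\le\mathrm{len}(Z)$ for every $t$.

A **gauge** is either the mean $h_t(Z)=\mathbb E_tZ$ or a **distance gauge** $h_t(Z)=\min_{S\in\mathcal S}\|Z-S\|_t$. Here $\mathcal S$ is a fixed finite set of random variables containing $0$. A distance gauge is 1-Lipschitz for $\|\cdot\|_t$, and satisfies $0\le h_t(Z)\le\|Z\|_t$ and $\mathbb E_{t-1}h_t(Z)\le h_{t-1}(Z)$.

The **innovation** of a gauge is $\nu_t(Z)=h_t(Z)-\mathbb E_{t-1}h_t(Z)$. For both kinds of gauge,

$$\nu_t(0)=0,\qquad \mathbb E_{t-1}|\nu_t(Z)|\le2\|Z\|_{t-1}.\tag{3}$$

In Sections B.1–B.3 we fix paths $X^i$ and weights $w_i>0$, indexed by a finite set $I$. We fix $N\ge\max\{16,|I|T+1\}$ such that $\|X_t^i\|_t\le N$ always. Put

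$$L=\log N,\quad\delta=1/N,\quad\|z\|_w=\sum_iw_i|z^i|,\quad B=\sum_iw_i\,\mathrm{len}(X^i),\quad D_t(i,k)=\|X_t^i-X_t^k\|_t.$$

The **pool** $\mathcal P$ consists of all the variables $X_t^i$, over all times. It contains $0$ and has at most $N$ elements. For a given gauge, $\nu_t\in\mathbb R^I$ is the vector with entries $\nu_t^i=\nu_t(X_{t-1}^i)$.

A **corrector** is an adapted $\mathbb R^I$-valued process $e$ with $e_0=0$ and

$$|e_t^i-e_t^k|\le\frac{D_t(i,k)+\delta}{16L}\quad\text{for all }t,i,k.\tag{4}$$

Its **price** for the gauge is $\mathbb E\sum_t\|\nu_t+e_t-e_{t-1}\|_w$.

**Proposition B.1.** Every gauge has a corrector of price $O(L^8)B$ that also satisfies $|e_t^i|\le(\|X_t^i\|_t+\delta)/(16L)$.

### B.1 One-Dimensional Estimates

For $a>0$ let $\psi_a(x)=x^2/(a+|x|)$. This function is even, convex and 1-Lipschitz, with $\psi_a''(x)=2a^2/(a+|x|)^3$. It satisfies

$$\psi_a(x+y)\le2\psi_a(x)+2\psi_a(y),\qquad\psi_a\le(b/a)\psi_b\ \text{ for }b\ge a.\tag{5}$$

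The remainder $\psi_a(x+y)-\psi_a(x)-\psi_a'(x)y$ is at most $\min\{y^2/a,2|y|\}\le3\psi_a(y)$. For $|x|\le a$ it is at least $\psi_a(y)/8$, because $\psi_a''(x+s)\ge\psi_a''(s)/8$.

**Lemma B.2.** Let $z_t$ be martingale differences.

(i) If $\xi$ is adapted, $\xi_0=0$, $|\xi_t|\le a$ and $\xi_t=\xi_{t-1}+z_t+u_t$, then $\mathbb E\sum_t\psi_a(z_t)\le8\big(\mathbb E|\xi_T|+\mathbb E\sum_t|u_t|\big)$.

(ii) Let $r_0=0$, let $r_t$ be $r_{t-1}-z_t$ clipped to $[-a,a]$, and let $o_t=r_{t-1}-z_t-r_t$ be the overflow. Then $\mathbb E\sum_t|o_t|\le4\,\mathbb E\sum_t\psi_a(z_t)$.

*Proof.* For (i), sum the inequality $\mathbb E\psi_a(\xi_t)\ge\mathbb E\psi_a(\xi_{t-1})+\frac18\mathbb E\psi_a(z_t)-\mathbb E|u_t|$. For (ii), note that $|\psi_a'|\ge3/4$ outside $[-a,a]$. Hence $\mathbb E\psi_a(r_t)+\frac34\mathbb E|o_t|\le\mathbb E\psi_a(r_{t-1})+3\mathbb E\psi_a(z_t)$, and we sum again. ∎

**Lemma B.3.** (i) For a distance gauge and a path $Z$, the drift $u_t=h_t(Z_t)-h_{t-1}(Z_{t-1})-\nu_t(Z_{t-1})$ satisfies $\mathbb E\sum_t|u_t|\le2\,\mathrm{len}(Z)$.

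(ii) For any gauge and any paths $Z,Z'$ with $\|Z_t-Z_t'\|_t\le a$ always,

$$\mathbb E\sum_t\psi_a\big(\nu_t(Z_{t-1})-\nu_t(Z'_{t-1})\big)=O\big(\mathrm{len}(Z)+\mathrm{len}(Z')\big).$$

*Proof.* (i) We have $u_t\le\|Z_t-Z_{t-1}\|_t$, so the positive parts have expected sum at most $\mathrm{len}(Z)$. Since $\mathbb E\sum_tu_t=\mathbb Eh_T(Z_T)\ge0$, so do the negative parts.

(ii) Put $W=Z-Z'$. For a distance gauge, apply Lemma B.2(i) to $\xi_t=h_t(Z_t)-h_t(Z_t')$, using part (i) and $\mathbb E|\xi_T|\le\mathrm{len}(W)$.

For the mean, we build variables $U_t$ such that $U_t-W_t$ is $\mathcal F_t$-measurable. Let $U_0=0$ and $U_t'=U_{t-1}+W_t-W_{t-1}-c_t$, where $c_t$ is a median of $W_t-W_{t-1}$ given $\mathcal F_t$. Put $U_t=U_t'-b_t$, where $b_t=0$ if $\mathbb E_t|U_t'|\le3a$, and otherwise $b_t$ is a conditional median of $U_t'$. In the latter case $\mathbb E_t|U_t|=\|W_t\|_t\le a$, so

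$$|b_t|\le\mathbb E_t|U_t'|+\mathbb E_t|U_t|\le2\big(\mathbb E_t|U_t'|-\mathbb E_t|U_t|\big).$$

Telescoping gives $\mathbb E|U_T|+\frac12\mathbb E\sum_t|b_t|\le\mathrm{len}(W)$.

The process $\xi_t=\mathbb E_tU_t$ is bounded by $3a$. Its increment is $\nu_t(Z_{t-1})-\nu_t(Z'_{t-1})$ plus a term of size at most $\|W_t-W_{t-1}\|_t+|b_t|$. Lemma B.2(i) and (5) finish the proof. ∎

### B.2 Two Geometric Lemmas

The first lemma says that close agents receive nearly the same innovations, however they are grouped.

**Lemma B.4.** Let $\rho>0$. For each $t$ let $\mathcal A_t$ be an $\mathcal F_t$-measurable family of disjoint subsets of $I$, each of $D_t$-diameter at most $\rho$. Let $\bar\nu_t^A$ be the $w$-weighted average of $\nu_t$ on $A$. For every gauge,

$$\mathbb E\sum_t\sum_{A\in\mathcal A_{t-1}}\sum_{i\in A}w_i\psi_\rho(\nu_t^i-\bar\nu_t^A)=O(L^2)B.$$

*Proof.* We give the pool random penalties, independent of the probability space. Put $r_0=0$. For $S\ne0$ put $r_S=U+(\Gamma-\zeta_S)_+$. Here $\Gamma=24\rho\ln(8N)$, $U$ is uniform on $[0,24\rho]$, the $\zeta_S$ are exponential with mean $24\rho$, and all are independent. The penalties lie in $[0,G]$, where $G=\Gamma+24\rho=O(L\rho)$.

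For any fixed numbers $(\alpha_S)$, the least value of $\alpha_S+r_S$ is below all the others by more than $3\rho$ with probability at least $1/2$. Indeed, failure requires one of three events.

- Some $\zeta_S$ exceeds $\Gamma$. This has probability at most $1/8$.
- The two least values of $\alpha_S-\zeta_S$ with $S\neq0$ are within $3\rho$. By memorylessness this has probability at most $1-e^{-1/8}\le1/8$.
- $\min_{S\ne0}(\alpha_S+r_S)$ is within $3\rho$ of $\alpha_0$. By the choice of $U$ this has probability at most $1/4$.

Fix the penalties. Agent $i$ keeps a center $S_t^i$, chosen adaptively from $\mathcal P$, with $S_0^i=0$. Put $\Phi_t(S)=\|X_t^i-S\|_t+r_S$. The agent switches to a minimizer of $\Phi_t$ exactly when this lowers $\Phi_t$ by more than $\rho$. Since $X_t^i\in\mathcal P$, we have $\min\Phi_t\le G$, and so $\|X_t^i-S_t^i\|_t\le G+\rho$.

The potential $\Phi_t(S_t^i)$ is nonnegative and starts at zero. Apart from switches, its expectation rises by at most $\mathbb E\|X_t^i-X_{t-1}^i\|_t$ at step $t$. So the expected total gain from switches is at most $\mathrm{len}(X^i)$. A switch with gain $\theta>\rho$ has $\|S_t^i-S_{t-1}^i\|_t\le\theta+2G=O(L)\theta$. Hence $\mathrm{len}(S^i)=O(L)\,\mathrm{len}(X^i)$. Lemma B.3(ii) with $a=G+\rho$, together with (5), gives

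$$\mathbb E\sum_{t,i}w_i\psi_\rho\big(\nu_t^i-\nu_t(S_{t-1}^i)\big)=O(L^2)B.\tag{6}$$

Now fix an atom of $\mathcal F_{t-1}$, a set $A\in\mathcal A_{t-1}$, and one member of $A$. With probability at least $1/2$ over the penalties, that member's best center wins by more than $3\rho$. It then wins by more than $\rho$ for every member, so all of $A$ has this center $S$. By (5) and Jensen's inequality,

$$\sum_{i\in A}w_i\psi_\rho(\nu_t^i-\bar\nu_t^A)\le4\sum_{i\in A}w_i\psi_\rho\big(\nu_t^i-\nu_t(S)\big).$$

The sum in the lemma is therefore at most 8 times the average of the left side of (6) over the penalties. ∎

The second lemma is the embedding argument of [21, 22], with $0$ added to every set.

**Lemma B.5.** There are $Q=O(L^2)$ distance gauges $h^1,\dots,h^Q$ with the following property. Call time $t$ *good* on an atom of $\mathcal F_t$ if $\max_p|h_t^p(X_t^i)-h_t^p(X_t^k)|\ge D_t(i,k)/(8L)$ for all $i,k$. Then

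$$\mathbb E\sum_t\mathbf 1\{t\text{ is not good}\}\sum_iw_i\|X_t^i\|_t\le B.$$

*Proof.* Let $H=\lceil L\rceil+1\le2L$. Use $\mathcal S=\{0\}$ for one gauge. For each $l=1,\dots,H$, also use $O(L)$ independent sets that contain $0$ and contain each other pool element independently with probability $2^{-l}$.

Fix $t$, an atom, and pool elements $Z,Z'$ with $\|Z-Z'\|_t=D>0$. If their distances to $0$ differ by at least $D/4$, the first gauge separates them.

Otherwise both distances exceed $D/4$. Consider the closed balls $\mathcal B_j\subseteq\mathcal P$ of radius $jD/(4H)$, for $0\le j\le H$, centered alternately at $Z$ and $Z'$. They avoid $0$, and consecutive balls are disjoint. Since $2^H>N$, some $j$ has $|\mathcal B_{j+1}|\le2|\mathcal B_j|$. Choose $l$ with $2^{l-1}\le|\mathcal B_j|<2^l$. A set of density $2^{-l}$ meets $\mathcal B_j$ and misses $\mathcal B_{j+1}$ with probability at least $\frac13\cdot\frac1{16}$. Its gauge then separates $Z$ and $Z'$ by at least $D/(4H)$.

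With enough repetitions, a union bound shows that each time is good on each atom with probability at least $1-1/N$. Averaged over the sets, the displayed sum is at most $TB/N\le B$. ∎

### B.3 Proof of Proposition B.1

Let $P(h)$ be the least price of a corrector for $h$. It is finite because $e=0$ is a corrector, and it is attained because this is a finite linear program. Put $P=\sum_pP(h^p)$. We will show that for every gauge $h$,

$$P(h)\le\frac{P}{2Q}+O(L^8)B.\tag{7}$$

Summing (7) over $h^1,\dots,h^Q$ gives $P=O(QL^8)B$. Then (7) gives $P(h)=O(L^8)B$.

**Clusters.** Take a cheapest corrector $e^p$ for each $h^p$, and put $\phi_t^i=\big(h_t^p(X_t^i)+e_t^{p,i}\big)_{p\le Q}\in\mathbb R^Q$. Lemma B.3(i) and (4) give

$$\mathbb E\sum_{t,i}w_i\|\phi_t^i-\phi_{t-1}^i\|_{\ell_1}\le P+2QB,\qquad\|\phi_t^i-\phi_t^k\|_{\ell_1}\le2Q\big(D_t(i,k)+\delta\big).\tag{8}$$

At good times we also have $D_t(i,k)\le16L\|\phi_t^i-\phi_t^k\|_\infty+\delta$.

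Put $\Delta_j=2^j\delta$ and $J=\lceil2L\rceil$, so that $\Delta_J\ge N$. Take the nested cubic grids in $\mathbb R^Q$ with sides $\Delta_0,\dots,\Delta_J$, and translate them all by one uniform vector in $[0,\Delta_J)^Q$. Grid $j$ separates two points with probability at most their $\ell_1$ distance divided by $\Delta_j$.

Let $\Pi_{j,t}$ replace a vector in $\mathbb R^I$ by its $w$-weighted averages over the groups of agents whose points $\phi_t^i$ share a cube of grid $j$. Put $\Pi_{-1,t}=\mathrm{Id}$ and $\Pi_{J+1,t}=0$. These maps do not increase $\|\cdot\|_w$ or $\|\cdot\|_\infty$. Since the grids are nested,

$$\sum_{j=0}^{J+1}\Pi_{j-1,t}(\mathrm{Id}-\Pi_{j,t})=\mathrm{Id}.\tag{9}$$

**Buffers.** Let $\eta=1/(160L(J+1)Q)$, so $1/\eta=O(L^4)$. Let $\nu_t$ be the innovation vector of $h$. For $0\le j\le J+1$, the vectors $z_{j,t}=(\mathrm{Id}-\Pi_{j,t-1})\nu_t$ are martingale differences. Apply Lemma B.2(ii) in each coordinate with $a=\eta\Delta_j$, obtaining vectors $r_{j,t}$ and $o_{j,t}$. Define

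$$\hat e_t=\sum_{j=0}^{J+1}\Pi_{j-1,t}\,r_{j,t},$$

and let $e_t$ be the average of $\hat e_t$ over the translation.

For $j\ge1$, term $j$ contributes to $\hat e_t^i-\hat e_t^k$ only if grid $j-1$ separates the two agents. So (8) gives

$$|e_t^i-e_t^k|\le2\eta\delta+\sum_{j=1}^{J+1}2\eta\Delta_j\frac{\|\phi_t^i-\phi_t^k\|_{\ell_1}}{\Delta_{j-1}}\le10\eta(J+1)Q\big(D_t(i,k)+\delta\big).$$

Thus $e$ is a corrector. To bound its price, use (9) to write

$$\nu_t+\hat e_t-\hat e_{t-1}=\sum_{j=1}^{J+1}(\Pi_{j-1,t}-\Pi_{j-1,t-1})\,r_{j,t}-\sum_{j=0}^{J+1}\Pi_{j-1,t-1}\,o_{j,t}.\tag{10}$$

**Changes of cluster.** Moving one agent $i$ to another cube changes $\Pi r$ by at most $6w_i\|r\|_\infty$ in $\|\cdot\|_w$. The agent itself, the rest of its old group, and the rest of its new group each account for at most $2w_i\|r\|_\infty$. Move the agents one at a time and use (8). The first sum in (10) then has expected total norm at most

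$$12\eta(J+1)(P+2QB)\le\frac P{2Q}+B.$$

**Overflows.** By Lemma B.2(ii), level $j$ of the second sum costs at most $4\,\mathbb E\sum_{t,i}w_i\psi_{\eta\Delta_j}(z_{j,t}^i)$. There are three cases.

- Suppose $j\le J$ and time $t-1$ is good. The groups have diameter at most $\rho=17L\Delta_j$. By (5) and Lemma B.4, these steps contribute $O(L^3/\eta)B$.
- Suppose $j\le J$ and time $t-1$ is not good. We have $\psi_{\eta\Delta_j}(z)\le|z|$ and $\|z_{j,t}\|_w\le2\|\nu_t\|_w$. By (3) and Lemma B.5, these steps contribute $O(B)$.
- Suppose $j=J+1$. Then $z_{j,t}=\nu_t$. Lemma B.3(ii) with $Z'=0$ and $a=\Delta_{J+1}$, together with (5), gives $O(1/\eta)B$.

The total over all levels is $O(L^4/\eta)B=O(L^8)B$. Averaging over the translation does not increase the price, so (7) follows.

Finally, to bound $|e_t^i|$, add one agent with path $0$ and weight $\sum_iw_i$. This changes neither the pool nor $B$, so the argument above applies. Subtract that agent's corrector from all the others. This preserves (4), gives the required bound, and at most doubles the price. ∎

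### B.4 From Differences to All Pairs

We now prove Theorem 4.1, with $N$ and $L$ as in its statement. The idea is to track many dilations of each path and to average those whose spread is of order one.

**Noise.** Enlarge the probability space by an independent sign $\xi$ that is never revealed. Add $\gamma\xi$ to $Y_t^v$ for all $v$ and $t\ge1$, keeping the same notation. Conditional means are unchanged, the total movement grows by at most $n\gamma$, and $\sigma_t^v=\|Y_t^v\|_t$ lies in $[\gamma,2]$ for $t\ge1$.

**Copies.** Let $\mathbb G=\{\pm2^{k/N}:k\in\mathbb Z\}$ and $\Lambda=\{\lambda\in\mathbb G:1/4\le|\lambda|\le16/\gamma\}$. For each $v$ and $\lambda\in\Lambda$, create a copy of weight $1/(N|\lambda|)$.

A copy starts *active*. It becomes inactive when $|\lambda|\sigma_t^v>32$, and active again when $|\lambda|\sigma_t^v\le16$. Its path $V_t^{v,\lambda}$ equals $\lambda Y_t^v$ while it is active and $0$ otherwise. Thus its spread never exceeds 32.

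To bound the length of this path, use the potential $|\lambda|\sigma_t^v$ while active and $\min\{|\lambda|\sigma_t^v,16\}$ while inactive. Both expressions are concave, nondecreasing and 1-Lipschitz in $|\lambda|\sigma_t^v$. So, apart from changes of status, the expected potential rises by at most $|\lambda|\,\mathrm{len}(Y^v)$ in total.

A deactivation lowers the potential by at least $|\lambda|\sigma_t^v/2$, and an activation leaves it unchanged. A change of status adds at most $|\lambda|\sigma_t^v$ to the length. For an activation this amount is at most half of that for the preceding deactivation. Hence $\mathrm{len}(V^{v,\lambda})\le4|\lambda|\,\mathrm{len}(Y^v)$, and the copies have

$$B=O(\log(1/\gamma))\sum_v\mathrm{len}(Y^v).\tag{11}$$

There are $O(N^3)$ copies. Apply Proposition B.1 to them with $N^c$ in place of $N$, for a large absolute constant $c$, and put $\epsilon=1/(16cL)$.

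The mean gauge gives correctors $e_t^{v,\lambda}$ with $|e_t^{v,\lambda}|\le33\epsilon\le1/10$. Adding a corrector to the distance gauge with $\mathcal S=\{0\}$ gives estimates $\hat\sigma_t^{v,\lambda}$ that are within $1/10$ of $\|V_t^{v,\lambda}\|_t$. By Lemma B.3(i), these estimates have expected weighted movement $O(L^8)B$.

**Averaging.** Let $\chi$ equal $1$ on $[2,7]$, vanish outside $(1,8)$, and be linear in between. For $t\ge1$ put $\chi_t^v(\lambda)=\chi(\hat\sigma_t^{v,\lambda})$, extended by zero outside $\Lambda$.

If $\chi_t^v(\lambda)>0$, then the copy is active and $|\lambda|\sigma_t^v\in[0.9,8.1]$. If $|\lambda|\sigma_t^v\in[3,6]$, then $\chi_t^v(\lambda)=1$. So $\chi_t^v$ has $O(N)$ nonzero entries, and they sum to at least $2N$. Normalize it to a probability vector $\pi_t^v$, and define

$$e_t^v=\sum_\lambda\pi_t^v(\lambda)\frac{e_t^{v,\lambda}}{\lambda},\qquad y_t^v=\mathbb E_tY_t^v+e_t^v.$$

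In particular $|e_t^v|\le37\epsilon\sigma_t^v$.

**Accuracy.** We drop the index $t$. The constants in this step do not depend on $c$. For $a,b\in\mathbb G$ put $D=\|aY^u-bY^v\|$ and $\tau=\max\{|a|\sigma^u,|b|\sigma^v\}$. We claim that

$$|ae^u-be^v|=O(\epsilon)(D+\tau/N).\tag{12}$$

If $D\ge\tau/10$, this follows from the bounds on $|e^u|$ and $|e^v|$. Otherwise $|a|\sigma^u$ and $|b|\sigma^v$ both lie in $[0.9\tau,\tau]$. Substituting $\lambda=a\mu$ and $\lambda=b\mu$ gives

$$ae^u-be^v=\sum_\mu\pi^u(a\mu)\frac{e^{u,a\mu}-e^{v,b\mu}}\mu+\sum_\mu\big(\pi^u(a\mu)-\pi^v(b\mu)\big)\frac{e^{v,b\mu}}\mu .$$

Only $O(N)$ values of $\mu$ contribute. Each has $|\mu|\tau\in[0.9,9]$, so both copies exist and are active. Their distance is $|\mu|D$.

By (4), the first sum is $O(\epsilon)(D+\tau/N)$. Also by (4), $|\chi^u(a\mu)-\chi^v(b\mu)|=O(D/\tau+1/N)$. Hence $\sum_\mu|\pi^u(a\mu)-\pi^v(b\mu)|=O(D/\tau+1/N)$. Since $|e^{v,b\mu}/\mu|=O(\epsilon\tau)$, this proves (12).

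Every nonzero real is within relative error $1/N$ of $\mathbb G$, so (12) extends to all nonzero $a,b$. If $a$ or $b$ is zero, it follows from the bound on a single error. Choose $c$ so that the factor $O(\epsilon)$ is at most $1/(2L)$. Removing the noise changes $D$ and $\tau$ by at most $\gamma(|a|+|b|)$ each. This gives (1).

**Movement.** Let $\nu_t$ be the innovation of the mean. A copy with $\pi_{t-1}^v(\lambda)>0$ is active at time $t-1$. So for $t\ge2$,

$$y_t^v-y_{t-1}^v=\mathbb E_t(Y_t^v-Y_{t-1}^v)+\sum_\lambda\frac{\pi_{t-1}^v(\lambda)}\lambda\Big(\nu_t(V_{t-1}^{v,\lambda})+e_t^{v,\lambda}-e_{t-1}^{v,\lambda}\Big)+\sum_\lambda\frac{\pi_t^v(\lambda)-\pi_{t-1}^v(\lambda)}\lambda e_t^{v,\lambda}.$$

The first term is paid for by the movement of $Y$. Since $\pi\le1/(2N)$, the second term is paid for by the price of the corrector, and so is $|e_1^v|$.

For the third term, drop the index $v$. We have

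$$|\pi_t(\lambda)-\pi_{t-1}(\lambda)|\le\frac{|\chi_t(\lambda)-\chi_{t-1}(\lambda)|}{2N}+\frac{\min\{\chi_t(\lambda),\chi_{t-1}(\lambda)\}}{4N^2}\sum_{\lambda'}|\chi_t(\lambda')-\chi_{t-1}(\lambda')|.$$

The minimum is nonzero for only $O(N)$ values of $\lambda$. For these, every contributing $\lambda'$ has $|\lambda'|\le9|\lambda|$. Since $\chi$ is 1-Lipschitz, the third term is at most $O(1)\sum_\lambda|\hat\sigma_t^{v,\lambda}-\hat\sigma_{t-1}^{v,\lambda}|/(N|\lambda|)$. Its expected total is $O(L^8)B$. Together with (11), this proves (2). ∎

## C Proof of Theorem 5.1

We verify the hypothesis of Lemma 3.1. On every instance in the support, the optimal actions $X_t^v$ have total movement at most $1$.

### C.1 Metric and Vector Actions

We use two known facts.

**(P1)** [25] For every $\Delta>0$, an $n$-point pseudometric space has a random partition into sets of diameter at most $\Delta$ that separates points at distance $\rho$ with probability $O(\log n)\rho/\Delta$.

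**(P2)** [24] A $K$-point metric space of diameter at most $1$ has random nested partitions $\mathcal Q_0,\mathcal Q_1,\dots$, with $\mathcal Q_0$ trivial, such that cells of $\mathcal Q_j$ have diameter at most $2^{-j}$. For points at distance $\rho$, they satisfy $\mathbb E\sum_j2^{-j}\mathbf 1\{\mathcal Q_j\text{ separates them}\}=O(\log K)\rho$.

**Lemma C.1.** Let $K\ge2$, let $N\ge16nT\log K$ be an integer, and put $L=\log N$. Suppose that all values of all $X_t^v$ lie within $1/N$ of a $K$-point set $\mathcal M'$. Then some randomized policy satisfies:

(i) given $\mathcal F_t$, the law of $x_t^v$ is at most $O(1)$ times the law of $X_t^v$;

(ii) $\mathbb E_t\,d(x_t^u,x_t^v)=O(\log n\log K)\,\mathbb E_t\,d(X_t^u,X_t^v)$;

(iii) the expected total movement is $O(L^9\log^2K)$.

*Proof.* Put $\bar d=\min\{d,1\}$ and $\bar D_t(u,v)=\mathbb E_t\,\bar d(X_t^u,X_t^v)$. Let $\hat X_t^v$ be a nearest point of $\mathcal M'$ to $X_t^v$, with ties broken by a fixed rule. Draw partitions of $(\mathcal M',\bar d)$ from (P2), and keep levels up to $H=\lceil L\rceil$. Call the cells of level $H$ *leaves*.

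**Tracking the cells.** For a cell $A$ put $p_t^v(A)=\mathbb P_t(\hat X_t^v\in A)$ and $\tilde p_t^v(A)=p_t^v(A)+|A|/(KN)$. For each cell, apply Theorem 4.1 with $\gamma=1/(KN^2)$ to the paths $\mathbf 1\{\hat X_t^v\in A\}-\mathbf 1\{\hat X_0^v\in A\}$. Let $q_t^v(A)$ be $\tilde p_t^v(A)$ plus the resulting error. By (1),

$$|q_t^v(A)-\tilde p_t^v(A)|\le(2/L)\,\tilde p_t^v(A),\tag{13}$$

$$|q_t^u(A)-q_t^v(A)|\le2\,\mathbb P_t\big(A\text{ contains exactly one of }\hat X_t^u,\hat X_t^v\big)+\frac{p_t^u(A)+p_t^v(A)}N+2\gamma.\tag{14}$$

**Choosing a leaf.** Give each cell $A$ of each level an independent standard exponential variable $\zeta_A$, shared by all agents and times. At time $t$, agent $v$ descends from the root, always choosing the child that minimizes $\zeta_A/q_t^v(A)$. Let $z_t^v$ be a fixed representative point of the leaf it reaches.

Children are chosen with probabilities proportional to $q_t^v$. Since $\tilde p_t^v$ is a measure of mass at least $1$, (13) shows that a cell $A$ is reached with probability at most

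$$\Big(\frac{1+2/L}{1-2/L}\Big)^H\tilde p_t^v(A)=O\big(\tilde p_t^v(A)\big).\tag{15}$$

Compare two descents, with weights $q$ and $q'$, that have reached the same cell. Both choose its child $A$ with probability at least $\min\{q(A),q'(A)\}/\sum_{A'}\max\{q(A'),q'(A')\}$, where the sum is over the children. So they part there with probability at most $\sum_A|q(A)-q'(A)|/\sum_Aq(A)$. By (13) and (15), the parent is reached with probability $O(\sum_Aq(A))$. The two endpoints therefore satisfy

$$\mathbb E_\zeta\,\bar d(z,z')=O(1)\sum_{j=1}^H2^{-j}\sum_{A\in\mathcal Q_j}|q(A)-q'(A)|.$$

Apply this to two agents using (14), and to consecutive times using (2). Then average over the partitions with (P2). The total movement of $\hat X$ is at most $1+2nT/N$, so

$$\mathbb E_t\,\bar d(z_t^u,z_t^v)=O(\log K)\big(\bar D_t(u,v)+1/N\big),\qquad\mathbb E\sum_{t,v}\bar d(z_t^v,z_{t-1}^v)=O(L^9\log^2K).\tag{16}$$

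**Removing the additive error.** At each step $t\ge1$, use fresh randomness and (P1) to split the agents into groups of $\bar D_t$-diameter at most $1/N$. Each group fixes a leader $r$. Let $A$ be the leaf containing $z_t^r$.

The group draws an instance $\omega$. With probability $p_t^r(A)/\tilde p_t^r(A)$ it draws from $\mathbb P_t$ conditioned on $\hat X_t^r\in A$. Otherwise it draws from $\mathbb P_t$. Every member $v$ plays $x_t^v=X_t^v(\omega)$.

Condition on $\mathcal F_t$ and on the groups. By (15), the law of $\omega$ is at most $O(1)\mathbb P_t$, and the second option is used with probability $O(1/N)$. This proves (i). Passing through $x_t^r$ and $z_t^r$, and using (16), it also shows that

$$\mathbb E\big[\bar d(x_t^v,z_t^v)\mid\mathcal F_t,\text{groups}\big]=O(\log K/N).\tag{17}$$

The same estimate holds at $t=0$ by (15). Together with (16), this proves (iii) for $\bar d$.

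Two agents in one group have expected $\bar d$-distance $O(\bar D_t(u,v))$. In different groups it is $O(\log K)(\bar D_t(u,v)+1/N)$, by (16) and (17). The latter case has probability at most $\min\{1,O(\log n)N\bar D_t(u,v)\}$. This proves (ii) for $\bar d$.

It remains to pass from $\bar d$ to $d$. By (i), $x_t^v$ is within distance $1$ of $x_0^v$, as is $X_t^v$. So $d\le2\bar d$ for an agent's moves, and $d(x_t^u,x_t^v)\le\mathbb E_t\,d(X_t^u,X_t^v)+4$. If this conditional expectation is at least $1$, then (ii) is immediate. Otherwise $d(x_t^u,x_t^v)\le5\bar d(x_t^u,x_t^v)$. ∎

In setting (M), take $\mathcal M'=\mathcal M$ and $N=\lceil16nT\log K\rceil$. The cost functions at step $t$ are $\mathcal F_t$-measurable. So (i), (ii) and (iii) bound the node, spatial and temporal costs, and the expected total is $O(L^9\log^2K)$.

In setting (V), let $\mathcal M'$ be a $1/N$-net of the $n$ unit balls around the initial actions. We can take $K\le n(3N)^m$. A sufficiently large fixed power of $nmT$ is then a valid $N$, and $\log K=O(mL)$.

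Play the average $\bar x_t$ of the policy over its internal randomness. By convexity, this does not increase node or temporal costs. By (ii) and Jensen's inequality,

$$\|\bar x_t^u-\bar x_t^v\|^q\le O(m^2L^4)\,\mathbb E_t\|X_t^u-X_t^v\|^q.$$

The expected total is $O(m^2L^{11})$.

### C.2 Scalar Actions

Translate so that $x_0=0$. Apply Theorem 4.1 to the paths $X^v$, with $N=16nT$ and $\gamma=1/N$. The resulting $y$ has expected movement $O(L^9)$.

Fix $t$ and an atom of $\mathcal F_t$. Let $\mathcal C$ be the set of $x\in[-1,1]^n$ at which every node and spatial cost of step $t$ is at most twice its conditional expectation at $X_t$. We show that $\mathcal C$ contains a point within $2/N$ of $y_t$ in every coordinate.

By Jensen's inequality, $\mathcal C$ contains the compact convex set

$$\mathcal Z=\{\mathbb E_t[\rho X_t]:0\le\rho\le2,\ \mathbb E_t\rho=1\}.$$

For any random variable $W$, linear programming duality gives $\max_\rho\mathbb E_t[\rho W]=\mathbb E_tW+\|W\|_t$. So (1) implies that for all $a,b$,

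$$ay_t^u+by_t^v\le\max_{x\in\mathcal Z}(ax^u+bx^v)+(2/N)(|a|+|b|).$$

By separation, for each pair $u,v$ some point of $\mathcal C$ is within $2/N$ of $y_t$ in coordinates $u$ and $v$.

The coordinatewise median of three points in the plane lies in their convex hull. To see this, let $(\mu,\mu')$ be the median of $(\alpha_i,\alpha_i')$, $i=1,2,3$. For any $a,b$, two indices satisfy $a\mu\le a\alpha_i$ and two satisfy $b\mu'\le b\alpha_i'$, so one index satisfies both. Since $\mathcal C$ is defined by convex conditions on at most two coordinates, it is closed under coordinatewise medians.

We now induct on the size of a set $U$ of coordinates, with $|U|\ge3$. Choose distinct $v_1,v_2,v_3\in U$, and points of $\mathcal C$ within $2/N$ of $y_t$ on $U\setminus\{v_i\}$. In each coordinate of $U$ at least two of these points are within $2/N$ of $y_t$, so their median is too.

Play the point obtained for $U=\mathcal V$. The expected node and spatial costs total at most $2$, and the movement exceeds that of $y$ by at most $4nT/N$. Lemma 3.1 completes the proof in all three settings. ∎

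## D Proofs of Results in Section 5.2

### D.1 Proof of Corollary 5.2

Fix the randomness of LPT. Let $A_t$ and $B_t$ be the cumulative costs of the ML policy and of LPT, with increments $a_t$ and $b_t$. Put $\eta=\varepsilon/6$ and

$$\theta_t=\min\{1,\ \eta\ln_+(\eta A_t/B_t)\},$$

with $\theta_t=0$ if $A_t=0$, and $\theta_t=1$ if the ratio is infinite. Draw one uniform $U\in[0,1]$. Follow LPT when $U<\theta_t$, and the ML policy otherwise. In the convex settings, play the average over $U$. Step $t$ has expected cost at most

$$(1-\theta_t)a_t+\theta_tb_t+|\theta_t-\theta_{t-1}|(A_{t-1}+B_{t-1}).$$

For consistency, assume $A_T<\infty$ and put $S=\sum_t\theta_ta_t\le A_T$. Since $\theta_t>0$ implies $B_t\le\eta A_t$, we have $\sum_t\theta_tb_t\le\eta A_T$.

Suppose $\theta$ increases at step $t$, and put $M=\max\{A_{t-1},B_{t-1}/\eta\}$. If $M>0$, the increase is at most $\eta\ln(A_t/M)\le\eta a_t/M$. Hence the increases cost at most $(1+\eta)\eta A_T$ in total, and $\sum_t(\theta_t-\theta_{t-1})_+A_{t-1}\le\eta A_T$.

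Summation by parts then gives $\sum_t(\theta_{t-1}-\theta_t)_+A_{t-1}\le S+\eta A_T$. At a decrease, $B_{t-1}\le\eta A_{t-1}$. The total cost is therefore at most

$$A_T-S+\eta A_T+(1+\eta)(S+2\eta A_T)\le(1+6\eta)A_T.$$

For robustness, let $\tau$ be the last time with $\theta_\tau<1$. Then $A_\tau\le\eta^{-1}e^{1/\eta}B_T$. The cost up to time $\tau$ is at most $2A_\tau$, and the cost afterwards is at most $A_\tau+B_T$. ∎

### D.2 Proof of Theorem 5.3

Put $p=\varepsilon/(16(1+2\kappa))$. Apply (P1) to the graph distance. This gives a random partition $\mathcal Q$ into clusters of diameter $O(p^{-1}\log n)$ that cuts each edge with probability at most $p$.

Define a modified cost $\mathrm{cost}^{\mathcal Q}$ by deleting the cut edges and multiplying $f_t^v$ by $1+4\ell_Sk_v/\beta$, where $k_v$ is the number of cut edges at $v$. This cost is a sum over clusters. Run Corollary 5.2 with $\varepsilon/2$ in each cluster, and call the resulting trajectory $x^{\mathcal Q}$.

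Each agent plays its average action over $\mathcal Q$. It can compute this within the stated radius by simulating the clusters that may contain it.

A nonnegative $\ell_S$-smooth function $s$ satisfies $\|\nabla s\|^2\le2\ell_Ss$. As observed in [1], this gives $s(x)\le2s(z)+\ell_S\|x-z\|^2$. Comparing both actions with the minimizer of $f_t^v$ gives $\|x^v-z^v\|^2\le(4/\beta)\big(f_t^v(x^v)+f_t^v(z^v)\big)$. For a trajectory $z$ of finite cost, put

$$R(z)=\sum_t\sum_{(u,v)\text{ cut}}\Big[2s_t^{uv}(z_t^u,z_t^v)+\frac{4\ell_S}\beta\big(f_t^u(z_t^u)+f_t^v(z_t^v)\big)\Big].$$

Then for every trajectory $x$,

$$\mathrm{cost}(x)\le\mathrm{cost}^{\mathcal Q}(x)+R(z),\qquad\mathrm{cost}^{\mathcal Q}(z)\le\mathrm{cost}(z)+R(z),\qquad\mathbb E_{\mathcal Q}R(z)\le p(2+4\kappa)\,\mathrm{cost}(z).$$

Suppose that $\mathrm{cost}^{\mathcal Q}(x^{\mathcal Q})\le\alpha\,\mathrm{cost}^{\mathcal Q}(z)$ for all $\mathcal Q$, where $\alpha\ge1$. By convexity, the averaged policy then costs at most $\alpha(1+\varepsilon/4)\,\mathrm{cost}(z)$. For consistency take $z=\tilde x$ and $\alpha=1+\varepsilon/2$. For robustness take $z$ optimal and $\alpha=2^{O(1/\varepsilon)}C^\star$. ∎

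## E Proof of Theorem 5.4

In (a) and (c), all agents start at $0$ and node constraints confine them to $[0,1]$. In (V) this is a segment of unit length. In (M) it is replaced by two points, scaled to be at distance $1$.

**(a)** We first allow agent $k$ to pay $w_k$ per unit of movement. A *terminal* is a constant or an agent of higher index. We define a random sequence $\mathcal R_k(a,b)$ of equality constraints on agents $1,\dots,k$ and two terminals $a,b$.

The sequence $\mathcal R_1(a,b)$ requires $x^1=x^a$ and then $x^1=x^b$. The sequence $\mathcal R_{k+1}(a,b)$ consists of $N_k=2\lfloor(k+7)^2/32\rfloor\ge4$ independent blocks. Each block is $\mathcal R_k(k+1,a)$ or $\mathcal R_k(k+1,b)$ with equal probability. Put $w_1=A_1=1$, $O_1=2$, and

$$w_{k+1}=2A_k,\qquad A_{k+1}=\tfrac12N_kA_k,\qquad O_{k+1}=\big(\tfrac12N_k-\tfrac14\sqrt{N_k}\big)O_k+8A_k.$$

Let $\Delta$ be the initial distance between the terminals, and let $\mu$ be the total distance they travel during the sequence. We prove two claims by induction.

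*Online.* After any history, $\mathbb E[\text{cost of agents }1,\dots,k]+2A_k\mathbb E\mu\ge A_k\Delta$.

For $k=1$, agent 1 moves at least $\Delta-\mu$. For the step, apply the claim to one block and average over its coin. By the triangle inequality, the right side is at least $A_k/2$ times the current distance between $a$ and $b$, which is at least $\Delta-\mu$. The penalty for the movement of agent $k+1$ equals that agent's cost. Summing over the blocks gives

$$\mathbb E[\text{cost}]+2A_k\mathbb E\mu\ge A_{k+1}(\Delta-\mathbb E\mu).$$

The claim follows because $2A_k\le A_{k+1}$.

*Offline.* If the terminals stay fixed, agents $1,\dots,k$ can start at $x^a$, serve the sequence and return, at expected cost at most $O_k\Delta$.

This is clear for $k=1$. For the step, move agents $1,\dots,k+1$ to the more frequently chosen terminal, and move them back at the end. Their total weight is at most $4A_k$. Only the blocks of the other terminal cost anything. By Khintchine's inequality their expected number is at most $N_k/2-\sqrt{N_k}/4$.

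Put $j=k+7$, so that $j^2/32\le N_k\le j^2/16$. Then

$$\frac{O_{k+1}}{A_{k+1}}\le\Big(1-\frac2j\Big)\frac{O_k}{A_k}+\frac{512}{j^2}.$$

Induction gives $O_k/A_k\le512/(k+7)$. With the constants $0$ and $1$ as terminals, every policy therefore has ratio $\Omega(k)$.

The length of the sequence and the total weight are both $2^{O(k\log k)}$. Replacing agent $i$ by $w_i$ agents tied by equality constraints gives the first bound. In (S), we can instead take $w_ix^i$ as the action of agent $i$, which gives the second.

**(b)** We may assume that $n$ is a power of two. Let $\mathsf H$ be an $n\times n$ Hadamard matrix, let $\sigma_1,\dots,\sigma_n$ be independent signs, and put $\eta=1/(2n^2)$. Agent $v$ has action $(\xi^v,\zeta^v)$, initially zero. Step $t$ imposes

$$\zeta^v=\zeta^{v-1}+\eta\,\mathsf H_{tv}\,\xi^v\quad(1\le v\le n),\qquad\zeta^n=\eta\sigma_t,$$

where $\zeta^0=0$. These are convex constraints on the nodes and edges of a path. They force $(\mathsf H\xi)_t=\sigma_t$, so any policy pays at least $1$ per step in expectation.

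Offline, keep $\xi=\mathsf H^{-1}\sigma$, which has $\sum_v|\xi^v|\le\sqrt n$. Each $|\zeta^v|$ is then at most $\eta\sqrt n$. Hence $\mathrm{OPT}\le\sqrt n+2n^2\eta\sqrt n=2\sqrt n$.

**(c)** Let $k=\lfloor1/(4\varepsilon)\rfloor+1$, and form blocks of $2,4,\dots,2^k$ agents. The first $t$ blocks contain $W_t=2^{t+1}-2$ agents. Step 1 forces block 1 to $1$. Step $t$, for $2\le t\le k$, forces the first $t$ blocks to agree. Let $\theta_t$ be their expected common action. The ML policy places the first $t$ blocks at $1$ and the others at $0$.

After step $t\ge2$, the instance could end by forcing these blocks to $1$. The ML policy would then cost $W_t$. The online policy would cost at least $W_t+2W_{t-1}(\theta_{t-1}-\theta_t)$. Since $W_t\le3W_{t-1}$, consistency gives $\theta_{t-1}-\theta_t\le3\varepsilon/2$, and so $\theta_k\ge1/2$.

If the constraints instead end after step $k$, the policy has paid at least $W_k/2\ge2^{k-1}$. The optimum pays at most $4$ by returning block 1 to $0$. The ratio is at least $2^{k-3}\ge2^{1/(4\varepsilon)-3}$. ∎
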